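\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Sparse positive definite inverse preconditioning: lower bounds for all patterns and optimality for transitive Stieltjes matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the condition number of a symmetric positive definite (SPD) matrix $A$ of order $n$ can be reduced by an explicit SPD inverse preconditioner $X$ with $ns$ nonzero entries, when both the values and the pattern are free. We prove a lower bound, in terms of the Frobenius residual of $(A+\mu I)^{-1}$, that applies whenever $A$ has a spread-out vector of low energy. For Stieltjes matrices with a transitive symmetry group the bound is attained, up to absolute constant factors in the fill and in the condition number. For the Poisson matrix in fixed dimension $d$, the best reduction factor has order $s^{2/d}$ if $d\le3$, $\sqrt{s\log s}$ if $d=4$, and $\sqrt s$ if $d\ge5$, until the condition number becomes bounded. For every Stieltjes matrix, some preconditioner with $O(ns^8)$ entries is within a factor 6 of all those with $s$ entries per row. For the same class we give a dropping iteration whose iterates are SPD with at most $s$ entries per row, and whose limit satisfies $\tr((I-XA)^2)\le 2n/s$.
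\end{abstract}

\section{Introduction}

An explicit sparse approximate inverse $X$ of an SPD matrix $A$ is applied with a single matrix-vector product, and it can be used in the conjugate gradient method if it is itself SPD. Minimizing $\|I-XA\|_F$ over sparse matrices does not ensure this property; see, e.g., \cite{BT,CS,GH,VA}. Chehab and Raydan \cite{CR} proposed to work in the positive semidefinite cone and to minimize $1-\cos(XA,I)$, keeping a bounded number of entries per column. Their convergence theorems cover the iteration without dropping. With dropping they observed positive definite preconditioners which, for the two-dimensional Poisson matrix and about 40 entries per column, divide the condition number by about 8 on every mesh. Two questions remain. How much could \emph{any} SPD matrix with the same fill achieve? And can entries be dropped with a guarantee of staying in the cone and reaching a small angle?

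The first question concerns the quantity
\begin{equation}\label{kappas}
\kappa_s(A)=\inf\left\{\kappa(XA)\ :\ X \mbox{ is SPD},\ \nnz(X)\le ns\right\},\qquad s\ge1,
\end{equation}
where $\kappa(XA)=\lambda_{\max}(XA)/\lambda_{\min}(XA)$ and $\nnz$ counts nonzero entries. Optimal preconditioners have been studied for diagonal matrices, and for a pattern or a convex family given in advance; see, e.g., \cite{GQUY,GR,JLMSST,vdS}. Problem (\ref{kappas}) ranges over all patterns, including those that connect distant unknowns, and to our knowledge its order of magnitude was not known even for the Poisson matrix. Factorized preconditioners \cite{KY,LPS} are not subject to the constraint in (\ref{kappas}), and we do not consider them. As for the second question, no entrywise rule that creates zeros preserves positive definiteness for all matrices \cite{GuR}, so some structure is needed.

In this work we show that a Frobenius residual governs (\ref{kappas}). For $s>1$, let $\mu(s)$ be the shift for which $\|I-(A+\mu I)^{-1}A\|_F^2=n/s$. Our main result (Theorem \ref{main}) is that, for every Stieltjes matrix with a transitive symmetry group,
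\begin{equation}\label{law}
\kappa_s(A)\ \ge\ \frac13\left(1+\frac{\mu(16s)}{\lambda_{\min}(A)}\right),
\qquad
\kappa_{Cs}(A)\ \le\ C\left(1+\frac{\mu(s)}{\lambda_{\min}(A)}\right),
\end{equation}
where $C$ is an absolute constant. The class includes the shifted Laplacians of all weighted Cayley graphs, sparse or dense, and it yields the order of $\kappa_s$ for Poisson matrices and their fractional powers. A version of the lower bound holds without symmetry or sign conditions. For arbitrary Stieltjes matrices we prove that the inverse of a diagonal shift is still optimal, now up to a polynomial increase of $s$ that does not depend on $n$ or on the entries. For these matrices we also answer the second question affirmatively, with the angle measured in the energy inner product.

Section 2 contains the lower bound, the two constructions, and the dropping algorithm with its convergence analysis. Section 3 evaluates (\ref{kappas}) for model matrices, and Section 4 discusses the scope of the results.

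\section{Shifted inverses and sparse preconditioners}

Throughout, $A$ is SPD with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and
\[
\beta(\mu)=\frac1n\|I-(A+\mu I)^{-1}A\|_F^2=\frac1n\sum_{i=1}^n\Big(\frac{\mu}{\lambda_i+\mu}\Big)^2,\qquad \mu>0 .
\]
This function increases from 0 to 1, and $\beta(\mu(s))=1/s$. We write $U\preceq V$ if $V-U$ is positive semidefinite. The symbols $\le$, $\min$ and $(\cdot)_+$ act entrywise, and in such expressions a scalar stands for a constant matrix. The vector of ones is $\one$. In this section $c$ and $C$ are positive absolute constants that may change from line to line.

A \emph{Stieltjes matrix} is an SPD matrix with nonpositive off-diagonal entries; its inverse is nonnegative \cite{Varga}. We call it \emph{dominant} if $A\one\ge0$. Every Stieltjes matrix becomes dominant after congruence by $\diag(A^{-1}\one)$. If the inverse congruence is applied to $X$, then neither the pattern of $X$ nor the spectrum of $XA$ changes. A \emph{Laplacian} is a symmetric matrix $L$ with off-diagonal entries $-w_{ij}\le0$ and $L\one=0$, so that $f^TLf=\sum_{i<j}w_{ij}(f_i-f_j)^2$.

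We will use that $0\preceq X\preceq A^{-1}$ implies $XAX\preceq X$. Also, for SPD matrices $U,V$ and symmetric $T$,
\begin{equation}\label{dual}
TUT\preceq CV\quad\Longleftrightarrow\quad TV^{-1}T\preceq CU^{-1},
\end{equation}
since both sides say that $\|U^{1/2}TV^{-1/2}\|_2^2\le C$.

Two elementary lemmas allow us to drop entries without leaving the cone. The first is the usual argument for nonnegative splittings \cite{Varga}. The second is closely related to the work of Dellacherie, Mart\'{\i}nez and San Mart\'{\i}n \cite{DMS} on convex entrywise functions of inverse M-matrices.

\begin{lemma}\label{resid}
Let $A$ be a dominant Stieltjes matrix, and let $X\ge0$ be symmetric with $R=I-XA\ge0$. If $XA\one\ge\gamma\one$ for some $\gamma\ge0$, then $\gamma A^{-1}\preceq X\preceq 2A^{-1}$. If $X$ has a positive diagonal, then $X$ is SPD and the eigenvalues of $XA$ lie in $(0,2)$.
\end{lemma}
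\begin{proof}
The matrix $R$ is similar to $I-A^{1/2}XA^{1/2}$. It is nonnegative and $R\one\le(1-\gamma)\one$, so its spectral radius is at most $1-\gamma$. For the second claim, $u=A^{-1}\one$ is positive and $Ru=u-X\one<u$, so the spectral radius is less than 1.
\end{proof}

\begin{lemma}\label{thresh}
If $A$ is a dominant Stieltjes matrix and $\tau\ge0$, then
\[
H_\tau:=I-(A^{-1}-\tau)_+A=\min(A^{-1},\tau)\,A
\]
is nonnegative, with row sums at most 1.
\end{lemma}
\begin{proof}
If $Af\ge0$ and $Ag\ge0$, then $A\min(f,g)\ge0$. Indeed, at an index $i$ with $f_i\le g_i$, the signs of $A$ give $(A\min(f,g))_i\ge(Af)_i$, and the other case is symmetric. Taking for $f$ a column of $A^{-1}$ and $g=\tau\one$, we obtain $H_\tau^T\ge0$. Finally, $H_\tau\one=\one-(A^{-1}-\tau)_+A\one\le\one$.
\end{proof}

\subsection{A lower bound for all patterns}

We first show that a sparse matrix below $A^{-1}$ has a large principal submatrix of small norm. Extracting such a submatrix by a diagonal scaling is in the spirit of the Grothendieck factorization, as used in \cite{Tropp}.

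\begin{lemma}\label{submatrix}
Let $A$ be SPD, let $0\preceq X\preceq A^{-1}$ with $\nnz(X)\le ns$, and let $\mu>0$. There is an index set $J$ such that
\[
X_{JJ}\preceq\mu^{-1}I\qquad\mbox{and}\qquad n-|J|\le 2n\sqrt{s\,\beta(\mu)} .
\]
\end{lemma}
\begin{proof}
Maximize $\sum_i\log m_i$ over the matrices $M=\diag(m_i)$ with $0<m_i\le\mu$ and $X^{1/2}MX^{1/2}\preceq I$. This convex problem is strictly feasible and its maximum is attained. Hence there are multipliers $\nu_i\ge0$ and $W\succeq0$ with
\[
\frac1{m_i}=\nu_i+(X^{1/2}WX^{1/2})_{ii},\qquad \nu_i(\mu-m_i)=0,\qquad X^{1/2}MX^{1/2}W=W .
\]
Set $J=\{i: m_i=\mu\}$, $Y=M^{1/2}XM^{1/2}$ and $Z=M^{1/2}X^{1/2}WX^{1/2}M^{1/2}$.

The matrix $Y$ has the same eigenvalues as $X^{1/2}MX^{1/2}$, which is bounded above both by $I$ and by $\mu X\preceq\mu A^{-1}$. Therefore $\mu X_{JJ}=Y_{JJ}\preceq I$, and
\[
\|Y\|_F^2\le\sum_i\min(1,\mu/\lambda_i)^2\le4n\beta(\mu).
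\]
On the other hand, $Z\succeq0$, $YZ=Z$, and $Z_{ii}=1-m_i\nu_i\le1$, with equality for $i\notin J$. In particular $|Z_{ij}|\le1$ for all $i,j$. Since $Y$ has the pattern of $X$,
\[
n-|J|\le\tr(Z)=\tr(YZ)\le\sum_{i,j}|Y_{ij}|\le\sqrt{ns}\,\|Y\|_F\le2n\sqrt{s\,\beta(\mu)} .
\]
\end{proof}

\begin{theorem}\label{lower}
Let $A$ be SPD, and let $v$ satisfy $\|v\|_\infty\le1$ and $\|v\|_2^2\ge\delta n$, where $\delta>0$. If $\beta(\mu)\le\delta^2/(16s)$, then
\[
\kappa_s(A)\ge\frac{\mu}{2}\,\frac{v^Tv}{v^TAv}.
\]
\end{theorem}
\begin{proof}
Let $X$ be feasible in (\ref{kappas}), scaled so that $\kappa^{-1}A^{-1}\preceq X\preceq A^{-1}$ with $\kappa=\kappa(XA)$. The set $J$ of Lemma \ref{submatrix} misses at most $\delta n/2$ indices. Let $w$ equal $v$ on $J$ and vanish elsewhere, so that $w^Tv=w^Tw\ge v^Tv/2$. By the Cauchy-Schwarz inequality,
\[
\frac{(w^Tw)^2}{v^TAv}\le w^TA^{-1}w\le\kappa\,w^TXw\le\frac{\kappa}{\mu}\,w^Tw,
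\]
and the bound follows.
\end{proof}

\subsection{Transitive Stieltjes matrices}

A matrix is \emph{transitive} if it commutes with a group of permutation matrices that acts transitively on the indices. Invariance under that group is preserved by sums, products, inverses and entrywise operations. All row sums and column sums of an invariant matrix are equal.

Let $L$ be a transitive Laplacian, $B=I+L$ and $K=B^{-1}$. Our goal is to approximate $K$ with $O(n^2/\|K\|_F^2)$ entries. We will first smooth $K$ on both sides, at several scales, and then sample couplings between the smooth vectors.

For $k\ge0$ set $t_k=2^{-k}$ and $Q_k=(I+t_kL)^{-1}$. This matrix is symmetric and stochastic, and $t_kQ_k\preceq K$. Let $\tau_k$ be the threshold at which $(Q_k-\tau_k)_+$ has row sums $1/4$. Then $\min(Q_k,\tau_k)$ has row sums $3/4$, so $3/(4n)\le\tau_k\le1$. Each row of $Q_k$ has at most $1/\tau_k$ entries larger than $\tau_k$. Define
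\[
a_k=t_k^2\tau_k,\qquad a=\sum_{k\ge0}a_k,\qquad
\mathcal G=\{k\ge0:\ a_{k+1}\le2a_k,\ \ a_k\ge t_ka/8\}.
\]
The set $\mathcal G$ is finite, because $a_k\le t_k^2$.

\begin{lemma}\label{scales}
We have
\[
\|K\|_F^2\le64\,na,\qquad \sum_{k\in\mathcal G}a_k\ge\frac a4,\qquad \sum_{k\in\mathcal G}\frac1{\tau_k}\le\frac{16}a .
\]
\end{lemma}
\begin{proof}
Each eigenvalue $\lambda\le2^k$ of $L$ gives an eigenvalue of $Q_k$ that is at least $1/2$. Since $\|(Q_k-\tau_k)_+\|_2=1/4$, Weyl's inequality shows that $\min(Q_k,\tau_k)$ has at least as many eigenvalues in $[1/4,\infty)$. Its squared Frobenius norm is at most $n\tau_k$. Hence $L$ has at most $16n\tau_k$ eigenvalues in $[0,2^k]$. If $k\ge0$ is the least integer with $\lambda\le2^k$, then $(1+\lambda)^{-2}\le4t_k^2$. Summing over the eigenvalues gives the first inequality.

The indices with $a_k<a_{k+1}/2$ contribute at most $a/2$ to the sum $a$, and those with $a_k<t_ka/8$ contribute at most $a/4$. This gives the second inequality. The third follows from $1/\tau_k=t_k^2/a_k\le8t_k/a$ for $k\in\mathcal G$.
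\end{proof}

At the scales in $\mathcal G$, a fixed fraction of each row of $Q_k$ lies in a single layer of values. This layer provides the smooth vectors.

\begin{lemma}\label{layer}
For each $k\in\mathcal G$ there is an invariant symmetric stochastic matrix $P_k\le10Q_k$, vanishing wherever $Q_k\le\tau_k$, such that
\[
P_k^2\preceq400\,Q_k^2\qquad\mbox{and}\qquad \varphi^TB\varphi\le2000\,\tau_k/t_k\ \mbox{ for every column $\varphi$ of $P_k$}.
\]
\end{lemma}
\begin{proof}
Write $Q_{k+1}=U+V$, with $U=(Q_{k+1}-\tau_{k+1})_+$ and $0\le V\le\tau_{k+1}$. From $Q_k^{-1}=2Q_{k+1}^{-1}-I$ we get $Q_k=\sum_{j\ge1}2^{-j}Q_{k+1}^j$. The rows of $U^i$ sum to $4^{-i}$ and the columns of $Q_{k+1}$ sum to 1, so
\[
Q_{k+1}^j-U^j=\sum_{i=0}^{j-1}U^iVQ_{k+1}^{j-1-i}\le\frac43\tau_{k+1}\le11\tau_k .
\]
Here we used $\tau_{k+1}\le8\tau_k$, which holds for $k\in\mathcal G$. Consequently, the row sums of $(Q_k-11\tau_k)_+$ are at most $\sum_{j\ge1}8^{-j}=1/7$. The matrix
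\[
\min(Q_k,11\tau_k)-\min(Q_k,\tau_k)=(Q_k-\tau_k)_+-(Q_k-11\tau_k)_+
\]
thus has row sums $r\ge1/4-1/7>1/10$. Let $P_k$ be this matrix divided by $r$. It has the required support, and it satisfies $P_k\le10Q_k$ and $P_k\le100\tau_k$.

By Lemma \ref{thresh} applied to $Q_k^{-1}$, we have $P_kQ_k^{-1}=(H_{11\tau_k}-H_{\tau_k})/r$. Both matrices $H$ are nonnegative and invariant, so their row and column sums are at most 1. Hence $\|P_kQ_k^{-1}\|_2\le20$, which is the first inequality. Moreover $\|Q_k^{-1}\varphi\|_1\le20$, and so
$t_k\varphi^TB\varphi\le\varphi^TQ_k^{-1}\varphi\le20\|\varphi\|_\infty\le2000\,\tau_k$.
\end{proof}

Next we show that the part of $K$ lost by smoothing is recovered by a thresholded inverse.

\begin{lemma}\label{twolevel}
For $k\in\mathcal G$, let $Y_k=t_k(Q_k-\tau_k)_+$. Then $cK\preceq Y_k+P_kKP_k\preceq CK$.
\end{lemma}
\begin{proof}
We omit the index $k$, and we write $\varphi_i$ for the $i$th column of $P$. For every vector $f$,
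\begin{equation}\label{dirichlet}
\frac12\sum_{i,l}Q_{il}(f_i-f_l)^2=f^T(I-Q)f\le t\,f^TLf .
\end{equation}
Since $0\preceq I-P\preceq2I$ and $P\le10Q$, it follows that
\begin{equation}\label{approx}
\|f-Pf\|_2^2\le2f^T(I-P)f\le20\,t\,f^TLf .
\end{equation}

We now bound the energy of $Pf$. Fix $i,j$ and split $\varphi_i-\varphi_j=g^+-g^-$ into its positive and negative parts. These have the same sum $\sigma\le1$, and they are supported within the supports of $\varphi_i$ and $\varphi_j$, respectively. We have
\[
(Pf)_i-(Pf)_j=\sum_lg_l^+(f_l-f_i)-\sum_lg_l^-(f_l-f_j)+\sigma(f_i-f_j).
\]
With $V_i=\sum_{l:\,P_{il}>0}(f_l-f_i)^2$, the Cauchy-Schwarz inequality gives
\[
\big((Pf)_i-(Pf)_j\big)^2\le3\|\varphi_i-\varphi_j\|_2^2\,(V_i+V_j)+3(f_i-f_j)^2 .
\]
Multiplying by $w_{ij}$ and summing over $i<j$, we obtain
\[
(Pf)^TL(Pf)\le3\sum_i\Gamma_iV_i+3f^TLf,\qquad \Gamma_i=\sum_{j\ne i}w_{ij}\|\varphi_i-\varphi_j\|_2^2 .
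\]
By transitivity all the $\Gamma_i$ are equal. Their sum is $2\sum_l\varphi_l^TL\varphi_l$, so Lemma \ref{layer} gives $\Gamma_i\le4000\,\tau/t$. Since $P_{il}>0$ implies $Q_{il}>\tau$, (\ref{dirichlet}) gives $\sum_iV_i\le2(t/\tau)f^TLf$. Therefore $PLP\preceq CL$.

Together with $P^2\preceq I$ and (\ref{approx}), this shows that
\[
PBP\preceq CB\qquad\mbox{and}\qquad(I-P)(t^{-1}I+L)(I-P)\preceq CB .
\]
By (\ref{dual}), $PKP\preceq CK$ and $(I-P)K(I-P)\preceq C\,tQ$. Lemmas \ref{resid} and \ref{thresh}, applied to $Q^{-1}$ with $\gamma=1/4$, give $\frac14tQ\preceq Y\preceq2tQ\preceq2K$. This proves the upper bound. The lower bound follows from
\[
K\preceq2PKP+2(I-P)K(I-P)\preceq C\,(PKP+Y).
\]
\end{proof}

To sample without losing a factor $\log n$ we use the following result of Kyng, Luh and Song \cite[Theorem 1.4]{KLS}, which strengthens the theorem of Marcus, Spielman and Srivastava \cite{MSS}. \emph{Given finitely many vectors $u_\iota$ and independent real random variables $\xi_\iota$ with finite support, there are values $x_\iota$ in the supports of the $\xi_\iota$ such that}
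\begin{equation}\label{kls}
\Big\|\sum_\iota(x_\iota-\mathbb E\,\xi_\iota)\,u_\iota u_\iota^T\Big\|_2\le4\,\Big\|\sum_\iota{\rm Var}(\xi_\iota)\,\|u_\iota\|_2^2\,u_\iota u_\iota^T\Big\|_2^{1/2}.
\end{equation}

\begin{theorem}\label{sparse}
Let $L$ be a transitive Laplacian and $K=(I+L)^{-1}$. There is a symmetric matrix $X$ such that
\[
cK\preceq X\preceq CK\qquad\mbox{and}\qquad\nnz(X)\le C\,n^2/\|K\|_F^2 .
\]
\end{theorem}
\begin{proof}
For $k\in\mathcal G$ put $\theta_k=a_k/\sum_{l\in\mathcal G}a_l$, so that $\theta_k\le4a_k/a$. By Lemma \ref{twolevel},
\begin{equation}\label{mean}
cK\preceq\overline X:=\sum_{k\in\mathcal G}\theta_k\,(Y_k+P_kKP_k)\preceq CK .
\end{equation}
Fix a sign $\pm$. For $\iota=(k,i,j)$, with $k\in\mathcal G$ and $1\le i,j\le n$, let $p_\iota=P_k(e_i\pm e_j)$ and $\omega_\iota=\theta_kK_{ij}$. Since $K$ is symmetric and stochastic, $\sum_\iota\omega_\iota=n$ and
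\begin{equation}\label{Spm}
S^\pm:=\sum_\iota\omega_\iota\,p_\iota p_\iota^T=\sum_{k\in\mathcal G}2\theta_k\,(P_k^2\pm P_kKP_k).
\end{equation}
Thus $\overline X=\sum_k\theta_kY_k+(S^+-S^-)/4$, and it remains to sparsify $S^\pm$.

Let $\eta>0$ be a small absolute constant, and let $h_k=\eta a/\tau_k^2$. Let $\xi_\iota$ round $\omega_\iota$ at random to one of the two adjacent integer multiples of $h_k$, with mean $\omega_\iota$. Then $\xi_\iota\ge0$ and ${\rm Var}(\xi_\iota)\le h_k\omega_\iota$. We apply (\ref{kls}) to the vectors
\[
u_\iota=\big(B^{1/2}p_\iota,\ n^{-1/2}\big)\in\mathbb R^{n+1},
\]
whose last coordinate will control the fill.

By Lemma \ref{layer} and $\tau_k\ge3/(4n)$, we have $\|u_\iota\|_2^2\le C\tau_k/t_k$. Also, $u_\iota u_\iota^T$ is bounded above by twice its block diagonal part. The $k$th term of (\ref{Spm}) is bounded above by $4\theta_kP_k^2\preceq C\theta_kQ_k^2$, and $h_k\theta_k\tau_k/t_k\le4\eta t_k$. Combining these estimates,
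\[
\sum_\iota{\rm Var}(\xi_\iota)\,\|u_\iota\|_2^2\,u_\iota u_\iota^T\preceq C\eta\sum_{k\ge0}t_k\begin{pmatrix}BQ_k^2&0\\0&1\end{pmatrix}\preceq C\eta I .
\]
The last step holds because, for every $\lambda\ge0$,
\[
\sum_{k\ge0}\frac{t_k(1+\lambda)}{(1+t_k\lambda)^2}\le\sum_{k\ge0}t_k+\sum_{k\ge0}\frac{t_k\lambda}{(1+t_k\lambda)^2}\le6 .
\]
Let $x_\iota$ be the values given by (\ref{kls}), and let $\widetilde S^\pm=\sum_\iota x_\iota p_\iota p_\iota^T$. The leading block and the last diagonal entry in (\ref{kls}) give
\[
-C\sqrt\eta\,K\preceq\widetilde S^\pm-S^\pm\preceq C\sqrt\eta\,K,\qquad \sum_\iota x_\iota\le(1+C\sqrt\eta)\,n,
\]
with $C$ independent of $\eta$. For $\eta$ small enough, $\sum_\iota x_\iota\le2n$ and, by (\ref{mean}), the matrix
\[
X=\sum_{k\in\mathcal G}\theta_kY_k+\frac14\big(\widetilde S^+-\widetilde S^-\big)
\]
satisfies $cK\preceq X\preceq CK$.

Finally we count entries. If $x_\iota\ne0$ then $x_\iota\ge h_k$, so $\nnz(p_\iota p_\iota^T)\le4/\tau_k^2\le4x_\iota/(\eta a)$. Hence $\nnz(\widetilde S^\pm)\le8n/(\eta a)$. Also $\nnz(Y_k)\le n/\tau_k$. By Lemma \ref{scales}, $\nnz(X)\le Cn/a\le Cn^2/\|K\|_F^2$.
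\end{proof}

\begin{theorem}\label{main}
There is an absolute constant $C$ such that both inequalities in (\ref{law}) hold for every transitive Stieltjes matrix $A$ and every $s>1$.
\end{theorem}
\begin{proof}
The row sums of $A$ are equal, and subtracting their value from the diagonal leaves a Laplacian $L$. Thus $A=\lambda_1I+L$ and $A\one=\lambda_1\one$. Theorem \ref{lower}, with $v=\one$ and $\delta=1$, gives $2\kappa_s(A)\ge\mu(16s)/\lambda_1$. Adding $\kappa_s(A)\ge1$ proves the first inequality.

For the second, let $\mu=\mu(s)$ and
\[
K=(\lambda_1+\mu)(A+\mu I)^{-1}=\big(I+L/(\lambda_1+\mu)\big)^{-1}.
\]
Then $\|K\|_F^2\ge n\beta(\mu)=n/s$. Theorem \ref{sparse} gives an SPD matrix $X$ with $\nnz(X)\le Cns$ and $\kappa(XA)\le C\kappa(KA)\le C(1+\mu/\lambda_1)$.
\end{proof}

\subsection{General Stieltjes matrices}

Without transitivity the spectrum cannot determine $\kappa_s$, since a diagonal matrix with the same spectrum has $\kappa_1=1$. We therefore let the shift vary along the diagonal. From here to the end of Section 2, $s$ is a positive integer.

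\begin{lemma}\label{shift}
For every SPD matrix $A$ there is a positive diagonal matrix $M=\diag(m_i)$ such that $K=(A+M)^{-1}$ satisfies $m_iK_{ii}=1/(2s)$ for all $i$. If $0\preceq X\preceq A^{-1}$ and $X$ has at most $s$ nonzero entries per row, then $X\preceq2K$.
\end{lemma}
\begin{proof}
Consider $\psi(y)=\log\det(A+\diag(e^{y_i}))-\frac1{2s}\sum_iy_i$. The determinant is a combination, with positive coefficients, of all the terms $\exp(\sum_{i\in S}y_i)$ for $S\subseteq\{1,\dots,n\}$. Hence $\psi$ is convex, and it is bounded below by a constant plus $\sum_i\big((y_i)_+-y_i/(2s)\big)$. So it has a minimizer. With $m_i=e^{y_i}$, the condition $\nabla\psi=0$ reads $m_iK_{ii}=1/(2s)$.

Let $B=A+M$. Every vector $x$ satisfies $x_j^2\le K_{jj}\,x^TBx$. If $x$ has at most $s$ nonzero entries, it follows that $x^TMx\le\frac12x^TBx$, that is, $x^TBx\le2x^TAx$. For $x=Xe_i$ we have $x^TAx\le X_{ii}$, and therefore $X_{ii}^2\le2K_{ii}X_{ii}$. This gives $sX_{ii}\le1/m_i$.

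As in \cite{vdS}, the inequalities $2|X_{ij}f_if_j|\le X_{ii}f_i^2+X_{jj}f_j^2$ show that $X\preceq s\diag(X_{ii})\preceq M^{-1}$. Consequently $X^{1/2}(A+M)X^{1/2}\preceq2I$, which is equivalent to $X\preceq2K$.
\end{proof}

\begin{lemma}\label{blocks}
Let $A$ be a Stieltjes matrix, and let $B=A+M$ with $M$ as in Lemma \ref{shift}. The indices can be partitioned into sets of size at most $8s$ so that the corresponding block diagonal part $D$ of $B$ satisfies $\frac12B\preceq D\preceq293\,s^3B$.
\end{lemma}
\begin{proof}
The statement is invariant under positive diagonal congruence, so we may assume that $B$ is dominant. Write $w_{ij}=-B_{ij}$ for $i\ne j$, and $k_i=K_{ii}$. For each $i$, the vector $f=Ke_i/k_i$ has $f_i=1$ and $f^TBf=1/k_i$. Using dominance and $M\preceq B$, we obtain
\begin{equation}\label{test}
\sum_{j<l}w_{jl}(f_j-f_l)^2\le\frac1{k_i},\qquad\sum_j\frac{f_j^2}{k_j}\le\frac{2s}{k_i}.
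\end{equation}
Call the edge $jl$ heavy if $w_{jl}\max(k_j,k_l)\ge36s$, and partition the indices into the connected components of the graph of heavy edges.

Suppose that a component contains a connected set $S$ of $8s+1$ indices, and take $i\in S$ with $k_i$ largest. Each $j\in S$ is joined to $i$ by a path of at most $9s$ edges, all of weight at least $36s/k_i$. The first inequality in (\ref{test}) and the Cauchy-Schwarz inequality give $(1-f_j)^2\le1/4$. Then $\sum_{j\in S}f_j^2/k_j\ge(8s+1)/(4k_i)$, which contradicts the second inequality. So all components have size at most $8s$.

Let $N=D-B\ge0$. No edge in the support of $N$ is heavy, so $N_{ij}\le36s/k_j$. Using (\ref{test}) again, for every $i$,
\[
\sum_jN_{ij}\le2\sum_jN_{ij}(1-f_j)^2+2\sum_jN_{ij}f_j^2\le\frac{2+144s^2}{k_i}\le292\,s^3m_i .
\]
Hence $N\preceq\diag(N\one)\preceq292\,s^3B$, which gives the upper bound. The matrix $2D-B=D+N$ is diagonally dominant with a positive diagonal, which gives the lower bound.
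\end{proof}

We now use the theorem of Batson, Spielman and Srivastava \cite{BSS}: \emph{for every Laplacian $L$ of order $n$ and every $0<\varepsilon<1$, there is a Laplacian $L'$ with $\nnz(L')\le Cn/\varepsilon^2$ and $(1-\varepsilon)L\preceq L'\preceq(1+\varepsilon)L$.}

\begin{theorem}\label{general}
Let $A$ be a Stieltjes matrix, and let $K$ be as in Lemma \ref{shift}. There is a symmetric matrix $X_*$ with $\nnz(X_*)\le Cns^8$ and $\frac12K\preceq X_*\preceq\frac32K$. It satisfies
\[
\kappa(X_*A)\le6\,\kappa(XA)
\]
for every SPD matrix $X$ with at most $s$ nonzero entries per row.
\end{theorem}
\begin{proof}
Take $B$, $D$ and $N=D-B$ as above, and let $q=293s^3$. The matrix $W=DKD-D=N+NKN$ is symmetric and nonnegative. The matrix $DK=I+NK$ is nonnegative, with spectral radius at most $q$. Hence $z=\sum_{j\ge0}(2q)^{-j}(DK)^j\one$ is positive and satisfies $DKz\le2qz$. Since $D$ is a Stieltjes matrix, $u=D^{-1}z$ is positive, and $Wu\le2qDu$.

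Let $\Lambda=\diag((Wu)_i/u_i)$ and $G=\Lambda-W$. Congruence by $\diag(u)$ turns both $G$ and $D-\diag((Du)_i/u_i)$ into Laplacians, and it makes $\Lambda+W$ diagonally dominant. Therefore $0\preceq G\preceq2\Lambda\preceq4qD$. Sparsifying the Laplacian congruent to $G$ with $\varepsilon=1/(16q)$, we obtain a symmetric $G'$ with $\nnz(G')\le Cnq^2$ and $-\frac14D\preceq G-G'\preceq\frac14D$. Set
\[
X_*=D^{-1}+D^{-1}(\Lambda-G')D^{-1}.
\]
Then $X_*-K=D^{-1}(G-G')D^{-1}$. Since $D^{-1}\preceq2K$, we get $\frac12K\preceq X_*\preceq\frac32K$. Each entry of $\Lambda-G'$ affects at most $(8s)^2$ entries of $X_*$, so $\nnz(X_*)\le Cns^8$.

Finally, scale $X$ so that $\lambda_{\max}(XA)=1$. By Lemma \ref{shift}, $X\preceq2K\preceq4X_*$, while $X_*\preceq\frac32A^{-1}$. The comparison of the condition numbers follows.
\end{proof}

\subsection{A dropping strategy that remains in the cone}

We turn to the second question. For a symmetric $X\ne0$, we measure the angle between $XA$ and $I$ in the energy inner product:
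\begin{equation}\label{cosine}
\cos_A(XA,I):=\cos(A^{1/2}XA^{1/2},I)=\frac{\tr(XA)}{\sqrt{n\,\tr(XAXA)}} .
\end{equation}
This quantity depends only on the eigenvalues of $XA$. It equals the cosine of \cite{CR} when $X$ commutes with $A$, as the dense iterates of that paper do. We have
\begin{equation}\label{sine}
1-\cos_A^2(XA,I)=\min_{\alpha\in\mathbb R}\ \frac1n\tr\big((I-\alpha XA)^2\big).
\end{equation}

Our iteration moves along the residual, as in \cite{CR,CS}, with two changes. First, only the part of the residual above $1/s$ is used. For a single column this is the divisible sandpile of \cite{LP}, and it is close to the push method of \cite{ACL}. Second, the residual is symmetrized by an entrywise minimum, which keeps the next residual nonnegative. A symmetrization by the smaller entry appears, as a final step of an estimator, in \cite{CLL}. We call the resulting scheme the MinDrop Algorithm.

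\begin{algorithm}[H]
\caption{: MinDrop (for a dominant Stieltjes matrix $A$ and an integer $s\ge2$)}
\begin{algorithmic}[1]
\State {\bf Set} $X^{(0)}=(1-1/s)\diag(1/A_{ii})$
\For{$k=0,1,\dots$}
\State {\bf Set} $R^{(k)}=I-X^{(k)}A$
\State {\bf Set} $D^{(k)}=\big(\min(R^{(k)},(R^{(k)})^T)-1/s\big)_+$
\State {\bf Set} $X^{(k+1)}_{ij}=X^{(k)}_{ij}+D^{(k)}_{ij}/\max(A_{ii},A_{jj})$ for all $i,j$
\EndFor
\end{algorithmic}
\end{algorithm}

A Stieltjes matrix that is not dominant is first scaled as explained at the beginning of Section 2.

\subsection{Convergence properties of the MinDrop Algorithm}

\begin{lemma}\label{invariant}
For all $k$, the matrix $X^{(k)}$ is symmetric and nonnegative, $R^{(k)}$ is nonnegative with row sums at most 1, and $R^{(k)}_{ij}\ge1/s$ whenever $X^{(k)}_{ij}>0$.
\end{lemma}
\begin{proof}
Symmetry and nonnegativity of $X^{(k)}$ are clear, and they give $R^{(k)}\one=\one-X^{(k)}A\one\le\one$. The matrix $R^{(0)}$ is nonnegative with diagonal entries $1/s$. Since the increments are nonnegative and the off-diagonal entries of $A$ are nonpositive,
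\[
R^{(k+1)}_{ij}\ge R^{(k)}_{ij}-\big(X^{(k+1)}_{ij}-X^{(k)}_{ij}\big)A_{jj}\ge R^{(k)}_{ij}-D^{(k)}_{ij}\ge\min\big(R^{(k)}_{ij},1/s\big).
\]
An entry of $X^{(k)}$ increases only if $R^{(k)}_{ij}>1/s$, so the remaining claims follow by induction.
\end{proof}

\begin{theorem}\label{drop}
Let $A$ be a dominant Stieltjes matrix and $s\ge2$. The MinDrop iterates converge to a matrix $X$. All the iterates and their limit are SPD, have at most $s$ nonzero entries per row, and give preconditioned eigenvalues in $(0,2)$. Moreover,
\[
1-\cos_A^2(XA,I)\le\frac1n\tr\big((I-XA)^2\big)\le\frac2s .
\]
\end{theorem}
\begin{proof}
The iterates increase entrywise, and $X^{(k)}=A^{-1}-R^{(k)}A^{-1}\le A^{-1}$. Hence they converge, $D^{(k)}\to0$, and the conclusions of Lemma \ref{invariant} hold in the limit. A nonnegative row with sum at most 1 has at most $s$ entries that are $1/s$ or larger, which bounds the fill. Lemma \ref{resid} gives positive definiteness and locates the eigenvalues.

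For $R=R^{(k)}$, the smaller of $R_{ij}$ and $R_{ji}$ is at most $1/s+D^{(k)}_{ij}$. The larger is at most $R_{ij}+R_{ji}$, and also at most 1. Therefore
\begin{equation}\label{stop}
\tr(R^2)=\sum_{i,j}R_{ij}R_{ji}\le\frac{2n}s+\sum_{i,j}D^{(k)}_{ij}.
\end{equation}
Letting $k\to\infty$ and using (\ref{sine}) completes the proof.
\end{proof}

\begin{remark}\rm
The bound $2/s$ cannot be replaced by a number smaller than $1/(s+1)$, whatever method is used. Take $n=s+1$ and $A=(I+b\one\one^T)^{-1}$ with $b>0$, which is a dominant Stieltjes matrix. If $X$ is symmetric and $I-XA$ has spectral radius $\rho$, then $|X_{ij}-(A^{-1})_{ij}|\le\rho(1+b)$ for all $i,j$. A single zero entry in $X$ thus forces $\rho\ge b/(1+b)$. The same holds for every multiple of $X$, and $b$ can be arbitrarily large.
\end{remark}

\begin{remark}\rm
The number of iterations depends only on small submatrices. Let $T$ be the maximum of $\|A_{SS}^{-1}\diag(A_{SS})\|_\infty$ over the index sets with $|S|\le s$. If $x=Xe_i$ has support $S$, then $A_{SS}x_S\le e_i$, so $x_S\le A_{SS}^{-1}e_i$ and $\sum_jA_{jj}x_j\le T$. It follows that
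\[
\sum_{k\ge0}\sum_{i,j}D^{(k)}_{ij}\le\sum_{i,j}X_{ij}(A_{ii}+A_{jj})\le2nT .
\]
The stopping test $\sum_{i,j}D^{(k)}_{ij}\le n/s$ is therefore met for some $k\le2sT$. By (\ref{stop}), that iterate satisfies the bound of Theorem \ref{drop} with $3/s$ in place of $2/s$.
\end{remark}

\section{Results for model matrices}

Let $\Delta$ be the finite difference Dirichlet Laplacian on the grid $\{1,\dots,m\}^d$, with diagonal entries $2d$ and order $n=m^d$. We consider $A=\Delta^\gamma$ with $0<\gamma\le1$. For $\gamma=1$ and $d=2,3$ these are the Poisson test matrices of \cite{CR}. For $\gamma<1$ they are dense. Set $p=2\gamma/d$ and
\[
g(s)=\begin{cases}s^p&\mbox{if }p>1/2,\\ \sqrt{s\log s}&\mbox{if }p=1/2,\\ \sqrt s&\mbox{if }p<1/2.\end{cases}
\]
In this section the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and $\gamma$. The eigenvalues of $\Delta$ are $4\sum_{l=1}^d\sin^2(\pi k_l/(2m+2))$ with $1\le k_l\le m$, and its eigenvectors are products of sines. In particular, the eigenvalues of $A$ satisfy $\lambda_j\asymp(j/n)^p$, and $\kappa(A)\asymp n^p$.

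\begin{theorem}\label{poisson}
For $A=\Delta^\gamma$, with $0<\gamma\le1$, and for every $s\ge2$,
\[
\kappa_s(A)\asymp1+\frac{\kappa(A)}{g(s)} .
\]
\end{theorem}
\begin{proof}
For $0<\mu\le1$, let $b(\mu)$ be $\mu^{1/p}$, $\mu^2\log(2/\mu)$ or $\mu^2$, according to whether $p>1/2$, $p=1/2$ or $p<1/2$. This function is increasing, and $b(1/g(s))\asymp1/s$. We have
\[
\beta(\mu)\asymp\frac1n\sum_{j=1}^n\min\big(1,\mu^2(j/n)^{-2p}\big).
\]
Comparing the sum with an integral, split at $j=n\mu^{1/p}$, gives $\beta(\mu)\lesssim b(\mu)$ for $0<\mu\le1$, and $\beta(\mu)\asymp b(\mu)$ for $n^{-p}\le\mu\le1$.

For the lower bound, let $v$ be the product of sines corresponding to $\lambda_1$. It satisfies $\|v\|_\infty\le1$ and $\|v\|_2^2\ge2^{-d}n$. If $\varepsilon=\varepsilon(d,\gamma)$ is small enough, then $\mu=\varepsilon/g(s)$ satisfies $\beta(\mu)\le4^{-d}/(16s)$. Theorem \ref{lower} gives $\kappa_s(A)\gtrsim n^p/g(s)$, and also $\kappa_s(A)\ge1$.

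For the upper bound, let $L_0$ be the Laplacian of the periodic grid of side $2m+2$, whose order is at most $4^dn$. Then $L=L_0^\gamma$ is a transitive Laplacian. For $\gamma<1$ this holds because $L$ is a positive multiple of $\int_0^\infty(I-e^{-tL_0})\,t^{-1-\gamma}dt$. Odd reflection in each coordinate, suitably normalized, defines a matrix $E$ with at most one nonzero entry per row, such that $E^TE=I$ and $L_0E=E\Delta$. Hence $K=(I+L/\mu)^{-1}$ satisfies
\[
E^TKE=\mu(A+\mu I)^{-1}\qquad\mbox{and}\qquad\|K\|_F^2\ge n\beta(\mu).
\]
Take $\mu=\max(1/g(s),n^{-p})$, so that $\beta(\mu)\gtrsim1/s$. Let $X'$ be the approximation of $K$ given by Theorem \ref{sparse}, and let $X=E^TX'E$. Then $\nnz(X)\le\nnz(X')\le C'ns$ for some $C'=C'(d,\gamma)$, and
\[
\kappa(XA)\lesssim1+\mu/\lambda_1\lesssim1+n^p/g(s).
\]
For $s\ge2C'$ we apply this construction with $s/C'$ in place of $s$, noting that $g(s/C')\asymp g(s)$. For smaller $s$ we take $X=I$.
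\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Matrix & $d=1$ & $d=2$ & $d=3$ & $d=4$ & $d\ge5$\\
\hline\hline
$\Delta$ & $s^2$ & $s$ & $s^{2/3}$ & $\sqrt{s\log s}$ & $\sqrt s$\\
\hline
$\Delta^{1/2}$ & $s$ & $\sqrt{s\log s}$ & $\sqrt s$ & $\sqrt s$ & $\sqrt s$\\
\hline
\end{tabular}
\caption{Order of the best reduction factor $\kappa(A)/\kappa_s(A)$, in the range $g(s)\le\kappa(A)$.}
\label{gains}
\end{table}

Table \ref{gains} lists some cases. For the Poisson matrix with a fixed fill, no choice of pattern or values yields a reduction that grows as the mesh is refined. The behavior reported in \cite{CR} is therefore unavoidable. For $\gamma=1$ and $d\le3$, the optimal order is that of a Chebyshev polynomial preconditioner \cite{JMP} of degree about $s^{1/d}$.

If $c_1A\preceq A'\preceq c_2A$, then $\kappa_s(A')$ and $\kappa_s(A)$ differ by a factor of at most $c_2/c_1$. The theorem thus extends to variable coefficients of bounded contrast. Its lower bound uses only $\lambda_j\gtrsim(j/n)^p$ and one spread-out vector with Rayleigh quotient $\lesssim n^{-p}$, so it needs neither a regular grid nor a sign condition.

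\begin{remark}\rm
Local patterns are not optimal when $p\le1/2$. Suppose that $X$ is SPD, $X\preceq A^{-1}$, and $X_{ij}=0$ whenever the grid points $i,j$ are more than $r\ge1$ apart in the maximum norm, with $r$ an integer.

The squared entries of the unit sine eigenvectors are at most $2^d/n$. So if $w$ has at most $\ell$ nonzero entries, the lowest $\lfloor n/(2^{d+1}\ell)\rfloor$ eigenvectors carry at most half of $\|w\|_2^2$, and $w^TAw\gtrsim\ell^{-p}\|w\|_2^2$. If $f$ is supported in a cube of side $r$, then $w=Xf$ has at most $(3r)^d$ nonzero entries and $w^TAw\le f^Tw$. Hence $\|Xf\|_2\lesssim r^{2\gamma}\|f\|_2$. We partition the grid into such cubes. Their enlargements have bounded overlap, so $\|X\|_2\lesssim r^{2\gamma}$.

Scaling $X$ so that $\lambda_{\max}(XA)=1$, we conclude that $\kappa(XA)\gtrsim\kappa(A)/r^{2\gamma}$. A pattern of radius $r\asymp s^{1/d}$ thus gains at most the order $s^p$, which for $p\le1/2$ is smaller than $g(s)$.
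\end{remark}

\section{Final remarks}

For transitive Stieltjes matrices we have determined the best condition number that a sparse SPD inverse preconditioner can reach, up to absolute constants in the fill and in the condition number. The optimum is described by the shifted inverse whose mean squared residual is $1/s$. For all Stieltjes matrices we have obtained a weaker comparison with a diagonal shift, and a dropping iteration that preserves positive definiteness and reaches the best worst-case order of the angle (\ref{cosine}).

These results have limits. The lower bounds concern the condition number obtained with one explicit matrix; they are not lower bounds on conjugate gradient iteration counts. Theorem \ref{sparse} is an existence statement with large constants, and it controls the total fill rather than the fill of each row. We have not tested the MinDrop Algorithm numerically. The main question left open is whether the fill $ns^8$ in Theorem \ref{general} can be reduced to $O(ns)$, for a preconditioner that is equally competitive and can be computed efficiently.

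\end{document}
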